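# How many kernels must a learner combine? Online kernel selection with a budget of kernel evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner competes with the hypotheses of $K$ bounded kernels. It sees instances only through kernel evaluations and may make $B$ of them in each of $T$ rounds. Before each round it commits to a hypothesis that combines at most $m$ kernels. Let $n=\min\{T,B,m\sqrt{BT/K}\}$, and consider the hinge or absolute loss and competitors $f$ whose predictions lie in $[-1,1]$. For $m\le\sqrt{BT/K}$, we prove that every such learner can be forced into linear regret by a competitor of norm $\tilde O(\sqrt n)$. For $m\le\min\{T,B,(BT/K)^{1/4}\}$, we give a learner with expected regret $\tilde O(\|f\|T/\sqrt n+T/\sqrt m)$ on every fixed sequence. In the latter range of $m$, the bounds determine the largest learnable norm up to logarithmic factors. They also determine the minimax regret for the absolute loss at all norms above $\sqrt{n/m}$.

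**Keywords** Online learning · Kernel selection · Query complexity · Lower bounds

## 1 Introduction

In online kernel selection, a learner receives examples $(x_t,y_t)$, $t\in[T]$, and has kernels $\kappa_1,\dots,\kappa_K$ with reproducing kernel Hilbert spaces $\mathcal H_1,\dots,\mathcal H_K$. It plays hypotheses $f_t$ and is judged by

$$\mathrm{Reg}(f)=\sum_{t=1}^T\ell(f_t(x_t),y_t)-\sum_{t=1}^T\ell(f(x_t),y_t),\qquad f\in\bigcup_k\mathcal H_k .$$

Li and Liao (2022a) studied this problem when time permits only $B$ kernel evaluations per round. Their lower bound, $\|f\|\max\{\sqrt T,T/\sqrt B\}$, does not involve $K$. Their algorithm BATBooks nearly meets it when $B\le T/K$. For larger budgets a gap of up to $\sqrt K$ remains, and they asked whether it can be closed.

BATBooks predicts with one kernel, while their other algorithm LKMBooks combines all $K$. We show that the answer depends on the number $m$ of kernels that may be combined. For learners that access instances only through kernel evaluations, the relevant rate is

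$$\frac T{\sqrt n}=\max\left\{\sqrt T,\ \frac T{\sqrt B},\ \frac{T^{3/4}}{\sqrt m}\Big(\frac KB\Big)^{1/4}\right\}.\tag{1}$$

Table 1 gives the bounds and their ranges of validity.

**Table 1** Regret bounds without logarithmic factors. Lower bounds are for the hinge or absolute loss.

| Learners | Upper bound | Lower bound |
|---|---|---|
| Li and Liao (2022a), $m=1$ | $(\lVert f\rVert^2+1)\max\{\sqrt{KT},T/\sqrt B\}$ plus a penalty | $\lVert f\rVert\max\{\sqrt T,T/\sqrt B\}$ |
| Here, $m=1$, $K\le BT$ | $UT/\sqrt n$, for known $U\ge\lVert f\rVert$ | $\lVert f\rVert T/\sqrt n$ |
| Here, general $m$ | $\lVert f\rVert T/\sqrt n+T/\sqrt m$, if $f(x_t)\in[-1,1]$ and $m\le\min\{T,B,(BT/K)^{1/4}\}$ | $\lVert f\rVert T/\sqrt n$, if $m\le\sqrt{BT/K}$ |

### 1.1 Related work

Li and Liao (2022b) improved the dependence on the norm. With a time budget of $B$ random features, their bound is $\tilde O(U\sqrt{KT}+UT/\sqrt B)$. Li and Liao (2024) gave data-dependent bounds under memory constraints. Hoi et al. (2013) combined random subsets of kernels to save time. We know of no published lower bound that relates the size of the combination to the number of evaluations.

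Cesa-Bianchi et al. (2015) and Fernandez et al. (2019) proved evaluation lower bounds for training with one kernel. We borrow their device of hiding nonzero entries at random positions. Our hard instance also uses a variant of iterated Forrelation (Aaronson and Ambainis 2018; Tal 2020; Bansal and Sinha 2021; Sherstov et al. 2021), written as a sparse linear system in the manner of Harrow et al. (2009). The promise gap in Bansal and Sinha's theorem decays exponentially with the number of folds, which would cost us more than logarithmic factors. We therefore prove a constant-gap version.

Our algorithm shares one loss derivative among all kernels, as LKMBooks does. It also uses weight doubling (Clarkson 1995), Nyström projections (Williams and Seeger 2001), multilevel sampling (Giles 2008), and the analysis of least-mean-squares filters (Cesa-Bianchi et al. 1996). Estimating a model's value without training it follows Kong and Valiant (2018). Our treatment of adaptivity in these estimates follows Ben-Eliezer et al. (2020).

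### 1.2 Contributions

All results concern the evaluation model of Definition 1.

- For $m\le\sqrt{BT/K}$ we prove a lower bound of order $\|f\|T/\sqrt n$, up to logarithms. Hence, for $B,K\le T$, a guarantee of $\tilde O((1+\|f\|)T/\sqrt B)$ requires $m=\tilde\Omega(\sqrt{KB/T})$. In particular, the threshold $B\approx T/K$ in the analysis of BATBooks is unavoidable for $m=1$.
- We give an algorithm showing that the factor $1/\sqrt m$ in (1) is correct. The match holds for the absolute loss, bounded competitors, norm bounds of at least $\sqrt{n/m}$, and $m\le\min\{T,B,(BT/K)^{1/4}\}$.

## 2 Problem setup

**Assumption 1** The examples are fixed in advance, and $\kappa_k(x,x)\le1$. The loss is nonnegative, convex and 1-Lipschitz in its first argument, and $\ell(0,y)\le1$.

This covers the hinge loss with labels $\pm1$ and the absolute loss with labels in $[-1,1]$.

**Definition 1** ($(B,m)$-learner) Before round $t$, a possibly randomized learner fixes a set $\mathcal K_t\subseteq[K]$ with $|\mathcal K_t|\le m$ and a hypothesis

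$$f_t=\sum_{k\in\mathcal K_t}\sum_{t'<t}a_{t,k,t'}\,\kappa_k(x_{t'},\cdot).$$

It outputs $f_t(x_t)$ and then receives $y_t$. During the round it may adaptively request at most $B$ values $\kappa_k(x_{t'},x_{t''})$, for any $k\in[K]$ and $t',t''\le t$. It has no other access to the instances. Its memory, its arithmetic and the norm of $f_t$ are unrestricted.

We write $\|f\|$ for the norm of $f$ in its space $\mathcal H_k$, and

$$\|f\|_T^2=\frac1T\sum_tf(x_t)^2,\qquad n=\min\{T,B,m\sqrt{BT/K}\},\qquad n_1=\min\{T,B,\sqrt{BT/K}\}.$$

The letters $c,C$ denote absolute constants, and tildes hide powers of $\ln(2KT)$.

## 3 Online kernel selection with at most $m$ combined kernels

### 3.1 Lower bound

**Theorem 1** *Let $\ell$ be the hinge or absolute loss, and let $1\le m\le\sqrt{BT/K}$. For every $(B,m)$-learner there are kernels and examples satisfying Assumption 1, with labels $\pm1$, and a competitor $f\in\bigcup_k\mathcal H_k$ such that*

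$$\max_t|f(x_t)|\le1,\qquad\|f\|\le C\sqrt n\ln^6(2T),\qquad\mathbb E[\mathrm{Reg}(f)]\ge T/25 .$$

*In particular, $\mathbb E[\mathrm{Reg}(f)]=\tilde\Omega(\|f\|T/\sqrt n)$.*

In the construction, each kernel encodes a sparse system of about $N\approx\sqrt{BT/K}$ linear equations. One system has a solution that helps prediction, and the others are decoys. Recognizing the useful system takes about $N^2$ evaluations, which the learner cannot afford for most kernels.

The learner may instead add up $m$ decoys and hope that their violated equations cancel. Khintchine's inequality limits this cancellation to a factor $\sqrt m$. A competitor of norm about $\sqrt{mN}$ therefore stays ahead.

**Remark 1** The hard kernels are linear kernels on disjoint groups of features. The same Gram matrices can be realized on the points $x_t=t/T\in\mathbb R$ by black-box kernels that depend only on the norms of their arguments. These are Euclidean kernels with $K>d=1$, the regime of Li and Liao's question. The theorem does not cover structured families, such as Gaussian kernels of several widths, in which one evaluation determines all $K$.

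### 3.2 A nearly optimal algorithm for $m=1$

For $m=1$, routine subsampling in the spirit of Seldin et al. (2014) suffices.

**Proposition 1** *Under Assumption 1, for each $U>0$ there is a $(B,1)$-learner with $\mathbb E[\mathrm{Reg}(f)]\le CUT\sqrt{\ln(2K)/n_1}$ for all $f$ with $\|f\|\le U$.*

For $m=1$, $B=T$ and $K\le T^2$, the correct dependence on $K$ is thus $K^{1/4}$.

### 3.3 An algorithm for larger $m$

From now on assume

$$1\le m\le\min\{T,B,(BT/K)^{1/4}\}.\tag{2}$$

Let $\Gamma=\lceil C_0\ln(2KT)\rceil$ for a large constant $C_0$. If $m<\Gamma^3$, the algorithm predicts $0$. Otherwise let $\mu=2^J$ be the largest power of two not exceeding $m/\Gamma^3$, and set

$$\eta=\frac n{mT},\qquad\lambda=\frac{\Gamma^4}\eta,\qquad p=\frac{n_1}{\Gamma^3T},\qquad Z=\frac T\mu .$$

All kernels share the negative subgradient $g_t=-\ell'(f_t(x_t),y_t)\in[-1,1]$. The algorithm creates *copies* of kernels. A copy $\alpha$ has a kernel $\kappa_k$, a first round $\tau$, a weight $q_\alpha$, a monitor and some filters. Write $\phi_t=\kappa_k(x_t,\cdot)$.

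**Monitor.** For an interval $I$ define

$$\theta_I=\sum_{t\in I}g_t\phi_t,\qquad V_I=\lambda\,\mathrm{Id}+\sum_{t\in I}\phi_t\otimes\phi_t,\qquad Q_I=\langle\theta_I,V_I^{-1}\theta_I\rangle .$$

After round $t$, the monitor estimates $Q_{[\tau,t]}$ from three independent samples, each of which keeps every round with probability $p$. One sample replaces the sum in $V_I$, and the other two replace the two occurrences of $\theta_I$. Sampled terms are multiplied by $1/p$. The estimate requires only the Gram matrix of the sampled instances.

The monitor takes the median $\hat Q$ of $\Gamma$ independent repetitions. The first time $\hat Q\ge1000\Gamma^3Z$, it raises an alarm and stops.

**Filters.** The copy draws independent uniform variables $u_\tau,\dots,u_T\in[0,1]$. For $0\le j\le J$, round $t\ge\tau$ is a *level-$j$ landmark* if $u_t\le2^j\eta$. Let $P_{t,j}$ be the orthogonal projection onto the span of the features of the level-$j$ landmarks before $t$. Put $P_{t,-1}=0$ and

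$$\psi_{t,j}=(P_{t,j}-P_{t,j-1})\phi_t .$$

There is one filter for each level $j$ and each dyadic interval $(i2^h,(i+1)2^h]\subseteq[\tau,T]$. It starts from $w=0$ and, during its interval, computes

$$o_t=\langle w_t,\psi_{t,j}\rangle,\qquad w_{t+1}=w_t+\eta\,(g_t-\mathbb I_{j=0}\,o_t)\,\psi_{t,j}.\tag{3}$$

When the copy is created, each level $j$ is made *active* independently with probability $q_\alpha/v_{\alpha,j}$, where $v_{\alpha,j}=\max\{q_\alpha,2^j/\mu\}$. Only filters of active levels are computed.

**Algorithm 1** For phases $P=1,2,\dots$:

1. Discard all copies and create one copy of each kernel with weight $1/(2K)$.
2. In round $t$, let $o_{t,\alpha,j}$ be the sum of the outputs of the current level-$j$ filters of $\alpha$, and predict
$$f_t(x_t)=\frac{2^{P-1}}{\Gamma^3Z}\sum_{(\alpha,j)\text{ active}}v_{\alpha,j}\,o_{t,\alpha,j}.$$
3. Receive $y_t$ and update the filters and monitors.
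4. Each copy that has just raised an alarm gets a successor with the same kernel and twice the weight, starting in round $t+1$. The old copy keeps its filters. If this would bring the total weight of the phase's copies above $1$, start the next phase instead.

As a safeguard, the algorithm predicts $0$ from then on if it is about to exceed $m$ kernels, $B$ evaluations in a round, or $H=\lfloor\log_2T\rfloor+1$ phases.

Each output in (3) equals $\langle(P_{t,j}-P_{t,j-1})w_t,\phi_t\rangle$. Hence $f_t$ has the form required by Definition 1.

**Theorem 2** *Under Assumption 1 and condition (2), Algorithm 1 is a $(B,m)$-learner, and for every $f\in\bigcup_k\mathcal H_k$,*

$$\mathbb E[\mathrm{Reg}(f)]\le2+C\,T\ln^7(2KT)\left(\frac{\|f\|}{\sqrt n}+\frac{\|f\|_T}{\sqrt m}\right).$$

The algorithm needs neither norm in advance.

### 3.4 Optimality

Let $\mathcal R(U)$ be the minimax expected regret of $(B,m)$-learners against competitors with $\|f\|\le U$ and $\max_t|f(x_t)|\le1$.

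**Corollary 1** *Suppose Assumption 1 and (2) hold.*

*(i) For the absolute loss with labels in $[-1,1]$ and $U\ge\sqrt{n/m}$, we have $\mathcal R(U)=\tilde\Theta(\min\{T,UT/\sqrt n\})$.*

*(ii) For the hinge or absolute loss and fixed $0<\varepsilon<1/25$, we have $\sup\{U:\mathcal R(U)\le\varepsilon T\}=\tilde\Theta(\sqrt n)$.*

Suppose the last term of (1) dominates. Part (ii) then says that competing with norm $U$ takes $BT/K\approx U^4/m^2$ evaluations per candidate kernel. The saving is quadratic in the number of combined kernels.

## 4 Conclusion and discussion

Under a budget of kernel evaluations, the cost of having $K$ candidates depends on how many may be combined. We found this dependence under the conditions of Corollary 1. Our bounds do not settle the rate outside (2), or for norms below $\sqrt{n/m}$ when $m$ is more than polylogarithmic. The upper bounds count kernel evaluations only, and make no claim about arithmetic or memory.

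## Appendix

### Proof of Theorem 1

**Case 1:** $m\sqrt{BT/K}>\min\{T,B\}/15$.

Here $\min\{T,B\}\le15n$, and standard instances with $K$ identical kernels suffice. Note that $\ell(u,1)+\ell(u,-1)\ge2$ for all $u$.

If $T\le B$, use orthonormal features and independent uniform labels. The learner's expected loss is at least $T$, while a hypothesis of norm $\sqrt T$ fits all labels.

If $B<T$, draw each feature uniformly from $4B$ orthonormal vectors, half of which carry each label. A hypothesis of norm $2\sqrt B$ fits all labels. Condition on the past and on the learner's coins. As long as its comparisons of $x_t$ with earlier instances return $0$, the learner tests a fixed set of at most $B$ vectors and outputs a fixed value. At least $B$ vectors of each label are untested, so its expected loss in the round is at least $1/2$.

**Case 2:** $m\sqrt{BT/K}\le\min\{T,B\}/15$.

Put $\beta=BT/K$. Then $K\ge200m$, $n=m\sqrt\beta$ and $m^2\le\beta\le T^2$. Let $N=2^\nu$ be the least power of two above $C_1\sqrt\beta\ln^4(2\beta)$, for a large constant $C_1$. Let $F=\nu+2$, and let $s$ be the least power of two above $10^6F^2$.

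We use three known facts.

- **(a)** (Rudelson and Vershynin 2006, Lemma 3.5.) Let $W$ be the orthogonal $N\times N$ Walsh–Hadamard matrix, and let $\Sigma$ be diagonal with independent uniform signs. Then $\mathbb E\max_{|S|\le u}\|(W\Sigma W)_{S,S}\|\le C\sqrt{u/N}\ln^2N$.
- **(b)** (Nelson 1973, after a singular value decomposition.) Let $X,Y$ be jointly Gaussian vectors, each standard, with cross-covariance of operator norm at most $1/2$. Then $\|\mathbb E[\varphi(Y)\mid X]\|_{1+4u}\le\|\varphi(Y)\|_{1+u}$ for all $u>0$.
- **(c)** (Szarek 1976.) For independent uniform signs, $\mathbb E|\sum_i\sigma_iz_i|\ge\|z\|_2/\sqrt2$.

By (a), we can fix $O=W\Sigma W$ such that $\|O_{S',S}\|\le1/2$ whenever $|S|,|S'|\le r:=\lfloor cN/\ln^4N\rfloor$.

**Step 1: two laws that are hard to distinguish.** A *secret* consists of $\mathbf a,\mathbf b\in\{\pm1\}^N$ and block-diagonal orthogonal matrices $R_1,\dots,R_F$ with blocks of size $s$. Define

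$$M=R_FO\cdots R_1O,\qquad\Phi=\langle\mathbf b,M\mathbf a\rangle/N .$$

Under $\mathbb P_0$, the signs are uniform, the blocks are Haar distributed, and all are independent.

Under $\mathbb P_1$, draw the blocks in the same way, and independently draw $\mathbf v_0\sim\mathcal N(0,I_N)$. For $j=1,\dots,F$, put $\mathbf u_j=O\mathbf v_{j-1}$. Obtain $\mathbf v_j$ by rescaling each block of $R_j\mathbf u_j$ to a fresh independent $\chi_s$-distributed length. Finally set $\mathbf a=\operatorname{sign}\mathbf v_0$ and $\mathbf b=\operatorname{sign}\mathbf v_F$. Conditionally on the matrices, every $\mathbf u_j$ and $\mathbf v_j$ is standard Gaussian.

**Lemma 1** *We have $\mathbb P_1(\Phi\ge1/4)\ge1/2$. If an algorithm is given $\mathbf a,\mathbf b$ and adaptively inspects at most $r/s$ blocks, then $\mathbb P_1(\text{it accepts})\le2\,\mathbb P_0(\text{it accepts})$.*

*Proof* Since $\operatorname{Var}\chi_s\le1$, we have $\mathbb E\|\mathbf v_j-R_jO\mathbf v_{j-1}\|^2\le2N/s$. Hence $\mathbb E\|\mathbf v_F-M\mathbf v_0\|\le F\sqrt{2N/s}$, and this distance is at most $0.006\sqrt N$ with probability at least $3/4$.

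By the law of large numbers, $\|\mathbf a-\sqrt{2/\pi}\,\mathbf v_0\|/\sqrt N$ tends in probability to $\sqrt{1-2/\pi}<0.605$. The same holds for $\mathbf b$ and $\mathbf v_F$. So, with probability at least $1/2$, we have $\|\mathbf b-M\mathbf a\|\le1.216\sqrt N$, and then $\Phi=1-\|\mathbf b-M\mathbf a\|^2/(2N)\ge1/4$.

For the second claim, fix a set $\mathcal S$ of at most $r/s$ blocks and condition on their values. Let $S_j$ be the coordinates that they cover in $R_j$. The other blocks remain Haar distributed, so $\mathbf v_j|_{S_j^c}$ is a standard Gaussian independent of $(\mathbf v_0,\dots,\mathbf v_{j-1},\mathbf v_j|_{S_j})$. Therefore

$$\mathbf v_0\to\mathbf v_1|_{S_1}\to\mathbf u_2|_{S_2}\to\mathbf v_2|_{S_2}\to\cdots\to\mathbf u_F|_{S_F}\to\mathbf v_F$$

is a Markov chain. Fact (b) applies to the $F-1$ steps $\mathbf v_j|_{S_j}\to\mathbf u_{j+1}|_{S_{j+1}}$, whose cross-covariance is $O_{S_{j+1},S_j}$. Conditional expectation across any other step contracts every $L^p$ norm. With $\rho=2^{1-F}=1/(2N)$, we obtain

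$$\|\mathbb E[\varphi(\mathbf v_F)\mid\mathbf v_0]\|_{1+1/\rho}\le\|\varphi(\mathbf v_F)\|_{1+\rho}.$$

Apply this and Hölder's inequality to the indicators of two orthants. Each value of $(\mathbf a,\mathbf b)$ has conditional probability at most $4^{-N/(1+\rho)}\le2\cdot4^{-N}$.

Thus $\mathbb P_1\le2\mathbb P_0$ on events determined by $\mathbf a,\mathbf b$ and the blocks in $\mathcal S$. For fixed coins, "the algorithm inspects exactly $\mathcal S$ and accepts" is such an event. Summing over $\mathcal S$ proves the claim. □

**Step 2: the examples.** Factor each $W$ into its $\nu$ butterfly matrices. This gives

$$\operatorname{diag}(\mathbf b)\,M\operatorname{diag}(\mathbf a)=A_L\cdots A_1,\qquad L=F(2\nu+2)+2,$$

with $A_L=\operatorname{diag}(\mathbf b)$. Each $A_h$ is orthogonal, and is block diagonal with respect to a fixed partition of $[N]$ into sets of size at most $s$.

Take orthonormal vectors $\mathbf e_*$ and $\mathbf e_{h,i}$, for $0\le h\le L$ and $i\in[N]$. Define

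$$\mathbf c_{0,i}=\mathbf e_{0,i}-\mathbf e_*,\qquad\mathbf c_{h,i}=\mathbf e_{h,i}-\sum_{i'}A_h(i,i')\,\mathbf e_{h-1,i'}\ \ (h\ge1),\qquad\bar{\mathbf e}=\frac1N\sum_i\mathbf e_{L,i}.$$

With $\xi_h=A_{h+1}^\top\cdots A_L^\top\mathbf 1$, telescoping gives

$$\bar{\mathbf e}=\Phi\,\mathbf e_*+\frac1N\sum_{h,i}\xi_h(i)\,\mathbf c_{h,i}.\tag{4}$$

Let $\Xi=2\sqrt{\ln N}$. Call the secret a *decoy* if $\max_h\|\xi_h\|_\infty\le\Xi$ and $|\Phi|\le1/(240\sqrt m)$.

Under $\mathbb P_0$, condition on everything except $\mathbf b$. Then $\sqrt N\Phi$ and each $\xi_h(i)$ with $h<L$ are inner products of $\mathbf b$ with unit vectors. By Hoeffding's and Chebyshev's inequalities,

$$\mathbb P_0(\text{not a decoy})\le2L/N+240^2m/N\le1/200 .$$

Each kernel gets its own secret and is the linear kernel on its own group of features. Let $\epsilon=1/(16\sqrt m\,(L+1)\Xi)$. Given the secrets, rounds are independent. The label $y$ is a uniform sign, and the $k$th feature group is $y\,\mathbf p_k/2$. A fair coin, common to all kernels, selects one of two types of round.

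- In a *test round*, $\mathbf p_k=\epsilon(\bar{\mathbf e}-\mathbf e_*/8)$.
- In an *equation round*, $\mathbf p_k=\sigma\mathbf c_{h,i}+\epsilon(1+\sigma'/15)\,\mathbf e_*$. The layer $h$, the position $i$ and the signs $\sigma,\sigma'$ are uniform and independent, and are drawn separately for each $k$.

All feature groups have norm at most $1$.

**Lemma 2** *Any sum of hypotheses from at most $m$ decoy kernels has expected loss at least $9/16$ on a fresh example. A kernel with $\Phi\ge1/4$ has a hypothesis $f$ with predictions in $[-1,1]$, expected loss at most $121/256$, and $\|f\|\le2\epsilon^{-1}\sqrt{(L+2)N}$.*

*Proof* The absolute loss dominates the hinge loss, so it suffices to prove the first claim for the hinge loss. Write the margin of the sum as $\sum_k\langle\mathbf w_k,\mathbf p_k\rangle$. Put $z_k=\langle\mathbf w_k,\mathbf e_*\rangle$ and $\bar z=\epsilon\sum_kz_k$. In an equation round the margin is $\bar z+Y$, where

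$$Y=\sum_k\big(\sigma_kX_k+\sigma_k'\epsilon z_k/15\big),\qquad X_k=\langle\mathbf w_k,\mathbf c_{h_k,i_k}\rangle .$$

There are at most $2m$ terms, so fact (c) and Cauchy–Schwarz give

$$\sum_k\big(\mathbb E|X_k|+\epsilon|z_k|/15\big)\le2\sqrt m\,\mathbb E|Y| .$$

Let $G=\mathbb E|Y|-\bar z$. By (4), the margin in a test round is at most

$$-\frac{\bar z}8+\sum_k\Big(\frac{\epsilon|z_k|}{240\sqrt m}+\epsilon(L+1)\Xi\,\mathbb E|X_k|\Big)\le\frac G8 .$$

The loss in a test round is therefore at least $1-G/8$.

Since $Y$ is symmetric, the expected loss in an equation round is at least

$$\mathbb E\big[(1-\bar z-Y)(\mathbb I_{Y<0}+\tfrac12\mathbb I_{Y=0})\big]=(1+G)/2 .$$

It is also nonnegative, so it is at least $(1+G)/8$. Averaging over the two types of round gives $9/16$.

For the second claim, let $z=15/(16\epsilon)$. Give $\mathbf w$ the coordinate $z$ on $\mathbf e_*$ and the coordinates $zA_h\cdots A_1\mathbf 1$ on layer $h$. Then $\mathbf w$ is orthogonal to every $\mathbf c_{h,i}$. The hypothesis $f=\langle2\mathbf w,\cdot\rangle$ has margin $1$ or $7/8$, with equal probability, in equation rounds. In test rounds its margin is $\frac{15}{16}(\Phi-\frac18)\in[\frac{15}{128},1]$. Its expected loss is thus at most $\frac12(\frac1{16}+\frac{113}{128})=\frac{121}{256}$. Finally, $\|\mathbf w\|^2=z^2(1+(L+1)N)$. □

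**Step 3: evaluations reveal few blocks.**

**Lemma 3** *For any fixed secret, the learner's first $q$ evaluations of its kernel can be answered, given $\mathbf a$ and $\mathbf b$, by inspecting at most $8sq/N$ blocks in expectation.*

*Proof* Reveal the labels, the round types, all data of the other kernels, and this kernel's $h_t,\sigma_t,\sigma'_t$. Its positions $i_t$ stay hidden from the learner.

Say that two equation rounds *meet* if the fixed sparsity patterns of their vectors $\mathbf c$ share a coordinate other than $\mathbf e_*$. Given one round, at most $s$ positions of the other make them meet. Every kernel value is determined by the revealed data unless it involves two distinct rounds that meet.

When the learner queries two distinct rounds that meet, *expose* both. Also expose any equation round that has taken part in $N/(2s)$ queries. Exposing round $t$ reveals $i_t$ and $\mathbf c_{h_t,i_t}$, and requires at most one block. The second rule causes at most $4sq/N$ exposures.

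Consider a query involving an unexposed equation round $t$. Condition on the history and on all positions except $i_t$. The history says about $i_t$ only that round $t$ failed to meet fewer than $N/(2s)$ given rounds. So $i_t$ is uniform on at least $N/2$ values, and the new query finds a meeting with probability at most $2s/N$. The first rule therefore causes at most $4sq/N$ exposures in expectation. □

**Step 4: the regret.** Let $q=200\beta$, and let $t$ be uniform on $[T]$. First draw all secrets independently from $\mathbb P_0$ conditioned on being decoys. Averaging over kernels shows that some $k$ satisfies

$$\mathbb P(k\in\mathcal K_t)+\mathbb P(\kappa_k\text{ is evaluated more than }q\text{ times})\le\frac mK+\frac{BT}{Kq}\le\frac2{200}.$$

Consider an algorithm that simulates the game and generates everything except the $k$th secret itself. It accepts if $k\in\mathcal K_t$. It also stops and accepts as soon as it would need more than $q$ evaluations of $\kappa_k$ or more than $r/s$ blocks.

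Our choice of $N$ ensures $Nr\ge1600s^2q$. By Lemma 3 and Markov's inequality, the algorithm accepts a random decoy with probability at most $3/200$. It therefore accepts with probability at most $4/200$ under $\mathbb P_0$. By Lemma 1, it accepts with probability at most $16/200$ under $\mathbb P_1(\cdot\mid\Phi\ge1/4)$.

Draw the $k$th secret from this last law, and keep the other kernels as decoys. Then $\mathbb P(k\in\mathcal K_t)\le0.08$. Since $f_t$ is fixed before $x_t$, Lemma 2 gives

$$\mathbb E[\mathrm{Reg}(f)]\ge T\Big(0.92\cdot\frac9{16}-\frac{121}{256}\Big)\ge\frac T{25}.$$

Moreover, $\|f\|\le C\sqrt{mN}\ln^{7/2}N\le C\sqrt n\ln^6(2T)$.

In both cases, fixing a realization of the random instance whose expected regret is at least the average completes the proof. □

### Proof of Proposition 1

If $n_1<3$, predict $0$. Otherwise let $n'=\lfloor n_1/3\rfloor$. Split the sequence into $n'$ blocks of length $b=\lceil T/n'\rceil$, padding it with rounds of zero loss. In each block draw a uniform shift, and assign kernel $k$ to position $k+\text{shift}$ modulo $b$.

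Each kernel runs projected gradient descent in the ball of radius $U$ on its assigned examples. It reports its loss minus $\ell(0,y)$, a number in $[-U,U]$, to exponential weights. Updates take effect at the ends of blocks. In each round the learner predicts with a kernel drawn from the current weights.

A round uses at most $n'(1+\lceil K/b\rceil)\le2n'+Kn'^2/T\le B$ evaluations. On the assigned examples, the standard regret bounds of the two methods sum to $O(U\sqrt{n'\ln(2K)})$ (Cesa-Bianchi and Lugosi 2006). Each assigned example is uniform in its block, so the expected regret on the full sequence is at most $b$ times this bound. □

### Proof of Theorem 2

Predicting $0$ has regret at most $T\|f\|_T$, which settles the case $m<\Gamma^3$. Let $m\ge\Gamma^3$, and take $C_0$ large enough that $\Gamma\ge12H$ and $\Gamma\ge\log_2(4K)$. Condition (2) gives $m\le n_1\le n\le mn_1$ and $mn\le n_1^2$. Consequently

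$$\eta\le\tfrac12,\quad\mu\eta\le1,\quad1\le\eta T\le Z,\quad pT\ge1,\quad p\lambda\ge\Gamma,\quad\frac1p\le Z,\quad\frac T{p^2\lambda}\le Z^2.\tag{5}$$

We analyze the algorithm with only the limit on phases in force, and show that no safeguard is likely to be triggered. Each event excluded below has probability at most $2Te^{-\Gamma/8}$, and their number is polynomial in $K$, $T$ and $\Gamma$. All operators act on spaces of dimension at most $T$.

**Lemma 4** *Let $Y_i$ be a finite adapted sequence of positive semidefinite matrices of dimension at most $T$, with $\|Y_i\|\le\rho$. Let $\bar Y=\sum_i\mathbb E_{i-1}Y_i$. With probability at least $1-2Te^{-\Gamma/2}$,*

$$\tfrac12\bar Y-\tfrac12\rho\Gamma\,\mathrm{Id}\preceq\sum_iY_i\preceq2\bar Y+\tfrac12\rho\Gamma\,\mathrm{Id}.$$

*Proof* Scale so that $\rho=1$. For $u=\pm1$, convexity gives $\ln\mathbb E_{i-1}e^{uY_i}\preceq(e^u-1)\mathbb E_{i-1}Y_i$. The trace supermartingale of Tropp (2011) then gives $\mathbb E\operatorname{tr}\exp(u\sum_iY_i-(e^u-1)\bar Y)\le T$. Apply Markov's inequality. □

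**Step 1: the budgets.** The weights in a phase sum to at most $1$, and $v_{\alpha,j}\le1$. The scalar case of Lemma 4 gives, in every phase,

$$\sum_{\text{active}}v_{\alpha,j}\le2(J+1)+\Gamma/2\le\Gamma .\tag{6}$$

Since $2^j\le\mu v_{\alpha,j}$, we have $\sum_{\text{active}}2^j\le\mu\Gamma\le m$. So at most $m$ kernels are combined.

By Lemma 4, each copy has at most $\Gamma2^j\eta T$ level-$j$ landmarks. An active level only needs the kernel values between $x_t$ and these landmarks. The filters thus use at most $\Gamma^2\mu\eta T\le B/2$ evaluations per round.

Similarly, each repetition of a monitor samples at most $\Gamma pT$ rounds. Exactly $K$ monitors run at a time, so at most $6K\Gamma p+\Gamma$ repetitions sample any given round. The monitors thus use at most $6\Gamma^2Kp^2T+\Gamma^2pT\le B/2$ evaluations per round.

**Step 2: the monitors.** We claim that every estimate satisfies

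$$Q_I/4-20Z\le\hat Q\le3Q_I+20Z.\tag{7}$$

First let $g$ and $I$ be fixed, and consider one repetition. By Lemma 4 and (5), its sampled operator $\hat V$ satisfies $V_I/2\preceq\hat V\preceq2V_I$. Condition on such a $\hat V$, and define $G_{tt'}=g_tg_{t'}\langle\phi_t,\hat V^{-1}\phi_{t'}\rangle$ for $t,t'\in I$. Then $0\preceq G\preceq2\,\mathrm{Id}$ and $\operatorname{tr}G\le T/\lambda$.

The estimate has mean $\tilde Q=\mathbf 1^\top G\mathbf 1\in[Q_I/2,2Q_I]$. Its variance is at most

$$\frac2p\|G\mathbf 1\|^2+\frac1{p^2}\|G\|_F^2\le4Z\tilde Q+2Z^2 .$$

By Chebyshev's inequality, it lies within $\tilde Q/2+20Z$ of $\tilde Q$ with probability at least $7/8$. So one repetition satisfies (7) with probability at least $3/4$, and the median fails with probability at most $e^{-\Gamma/8}$.

In the game, $g$ depends on the algorithm. Name a copy by its phase, kernel and weight, and condition on all randomness except its monitor's. Run the game with this monitor silenced. This yields a fixed first round and a fixed sequence $g$. The real game agrees with the silenced one up to and including the round of the monitor's alarm. A union bound over names and rounds proves (7).

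**Step 3: the filters.** Let $r_{t,j}=(\mathrm{Id}-P_{t,j})\phi_t$. The residuals $r_{t,j}$ of the level-$j$ landmarks are mutually orthogonal, so their outer products sum to at most $\mathrm{Id}$. Also, $r_{t,j}$ depends only on $u_\tau,\dots,u_{t-1}$. Lemma 4 therefore gives

$$\sum_{t\ge\tau}r_{t,j}\otimes r_{t,j}\preceq\frac{2\Gamma}{2^j\eta}\,\mathrm{Id}.\tag{8}$$

We have $\psi_{t,0}=\phi_t-r_{t,0}$, and $\psi_{t,j}=r_{t,j-1}-r_{t,j}$ for $j\ge1$. Hence, for all $f$ and $I\subseteq[\tau,T]$,

$$\sum_{t\in I}\langle f,\psi_{t,0}\rangle^2\le2\sum_{t\in I}f(x_t)^2+\frac{4\Gamma}\eta\|f\|^2,\qquad\sum_{t\in I}\langle f,\psi_{t,j}\rangle^2\le\frac{12\Gamma}{2^j\eta}\|f\|^2\quad(j\ge1).\tag{9}$$

The landmark sets are nested, so $\|\psi_{t,j}\|\le1$.

Consider a level-$j$ filter, active or not, run on an initial part $D$ of its interval. Let $w$ be its final state, and let $\delta_t=g_t-\mathbb I_{j=0}o_t$. Define its *energy* as

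$$E=\mathbb I_{j=0}\sum_Do_t^2+\|w\|^2/\eta .$$

This is a positive semidefinite quadratic form in $g$. Expanding (3) gives

$$\|w\|^2/\eta=2\sum_D\delta_to_t+\eta\sum_D\delta_t^2\|\psi_{t,j}\|^2 .$$

For $j=0$, this implies $E+\frac12\sum_D\delta_t^2\le\sum_Dg_t^2$. For $j\ge1$, (9) implies $E\le12\Gamma2^{-j}\sum_Dg_t^2$. In both cases the expansion also gives

$$2\sum_Dg_to_t\ge E-2\eta|D|.\tag{10}$$

Since $w=\eta\sum_D\delta_t\psi_{t,j}$, Cauchy–Schwarz gives

$$\sum_Dg_t\langle f,\psi_{t,j}\rangle\le\sqrt E\,\Big(\sum_D\langle f,\psi_{t,j}\rangle^2+\|f\|^2/\eta\Big)^{1/2}.\tag{11}$$

Fix a time $t^*$. Let $E_{\alpha,j}$ be the total energy of the level-$j$ filters of $\alpha$, run up to $t^*$, and let $E_\alpha=\sum_jE_{\alpha,j}$. Each round lies in at most $H$ dyadic intervals. So $E_{\alpha,j}=g^\top M_{\alpha,j}\,g$, where $M_{\alpha,j}\succeq0$ and $\|M_{\alpha,j}\|\le\Gamma^22^{-j}$. This matrix is determined by $t^*$ and by the copy's kernel, first round and landmarks.

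An interval $I=[\tau,t]$ with $t\le t^*$ is a disjoint union of at most $2H$ dyadic intervals. Write $\phi_t=\sum_j\psi_{t,j}+r_{t,J}$. Sum (11) over these intervals and all levels, apply Cauchy–Schwarz and (9), and bound the residual term by (8). The result is

$$\langle f,\theta_I\rangle\le\big(\sqrt{2E_\alpha}+\sqrt Z\big)\langle f,V_If\rangle^{1/2}\qquad\text{for all }f.$$

Thus $Q_I\le4E_\alpha+2Z$. By (7), a copy that has raised an alarm by time $t^*$ satisfies

$$E_\alpha\ge81\,\Gamma^3Z.\tag{12}$$

**Step 4: the gain of a phase.** Fix a phase and $t^*$. Order the pairs $(\alpha,j)$ by creation, and reveal each copy's landmarks before its activation coins. The matrix $\mathbb I_{\text{active}}\,v_{\alpha,j}M_{\alpha,j}$ then has conditional mean $q_\alpha M_{\alpha,j}$. If a copy violates (8), replace its matrices by $0$.

Each of these matrices either equals its conditional mean or has norm at most $\Gamma^2/\mu$. Applying Lemma 4 to the latter kind gives, simultaneously for all $g\in[-1,1]^T$,

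$$\sum_{\text{active}}v_{\alpha,j}E_{\alpha,j}\ge\frac12\sum_\alpha q_\alpha E_\alpha-\frac12\Gamma^3Z .$$

By a union bound we may take $t^*$ to be the last round of the phase. Together with (5), (6) and (10), this yields

$$\sum_{t\in\text{phase }P}g_tf_t(x_t)\ge2^{P-1}\Big(\frac{\sum_\alpha q_\alpha E_\alpha}{4\Gamma^3Z}-1\Big).\tag{13}$$

Suppose phase $P$ ends by the rule in step 4 of Algorithm 1. Then its alarmed copies have total weight above $1/4$. By (12) and (13), the phase gains at least $2^{P+1}$.

Convexity gives $g_tf_t(x_t)\le\ell(0,y_t)-\ell(f_t(x_t),y_t)\le1$. So $2^{P+1}\le T$, and the limit on phases is never exceeded. By (13), a final unfinished phase $P$ loses at most $2^{P-1}$, which the previous phase covers if $P>1$. Hence

$$\sum_{t=1}^Tg_tf_t(x_t)\ge-1.\tag{14}$$

**Step 5: the regret.** Let $f\in\mathcal H_k$. Each phase has at most $\log_2(4K)$ copies of $\kappa_k$. The lifetimes of their monitors partition $[T]$ into at most $\Gamma^2$ intervals.

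On such an interval $I=[\tau,t]$ there is no alarm before round $t$, so (7) gives $Q_{[\tau,t-1]}\le C\Gamma^3Z$. The last round contributes at most $|f(x_t)|$. Therefore

$$\sum_{t'\in I}g_{t'}f(x_{t'})\le C\sqrt{\Gamma^3Z}\,\Big(\sum_{t'\in I}f(x_{t'})^2+\lambda\|f\|^2\Big)^{1/2}.$$

Sum over the intervals, using $Z\le2\Gamma^3T/m$ and $\lambda=\Gamma^4mT/n$. By convexity and (14),

$$\mathrm{Reg}(f)\le\sum_tg_t\big(f(x_t)-f_t(x_t)\big)\le1+C\Gamma^4\frac{T\|f\|_T}{\sqrt m}+C\Gamma^7\frac{T\|f\|}{\sqrt n}.$$

It remains to account for the excluded events. A phase has at most $2K$ copies, and every filter output is at most $T$ in absolute value. So $|f_t(x_t)|\le8KH^2T^2$ always. For large $C_0$, the excluded events add at most $1$ to the expected regret. □

### Proof of Corollary 1

(i) Theorem 2 gives the upper bound $\tilde O(UT/\sqrt n)$, because $1/\sqrt m\le U/\sqrt n$. Predicting $0$ gives the upper bound $T$. For the lower bound, let $U_0$ be the norm bound in Theorem 1. Multiply the labels and the competitor by $\min\{1,U/U_0\}$, and use the homogeneity of the absolute loss.

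(ii) Theorem 1 bounds the supremum by $U_0$. If $m\ge C\varepsilon^{-2}\ln^{14}(2KT)$, Theorem 2 gives regret at most $\varepsilon T$ for some $U=\tilde\Omega(\sqrt n)$. Otherwise $n\le mn_1=\tilde O(n_1)$, and Proposition 1 gives the same conclusion. □
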